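\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\f}{\mathbf f}
\newcommand{\y}{\mathbf y}
\newcommand{\x}{\mathbf x}
\newcommand{\e}{\mathbf e}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\K}{\mathcal K}
\DeclareMathOperator{\dist}{dist}

\title{A short proof that user equilibria form a stable set in Jin's model of convex traffic assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jin's model of route choice can rest at user equilibria and also at partial user equilibria. His main theorem concerns static, symmetric traffic assignment with a convex objective and fixed or variable demand. It says that partial user equilibria are unstable, that the objective is a Lyapunov function, and that the set of user equilibria is locally asymptotically stable. For variable demand this set is assumed nonempty and bounded. We prove the stability statement for both kinds of demand by one application of the Cauchy--Schwarz inequality, without an invariance principle, a study of the other equilibria, or a second Lyapunov function. For solutions starting near the set, the proof also bounds the optimality gap at time $\tau$ by $n/\tau$, where $n$ is the number of origin-destination pairs. A classical argument adds convergence of the route flows for fixed demand, and an example shows that this addition fails for variable demand.
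\end{abstract}

\section{Introduction}

Traffic assignment distributes the demand of each {\em origin-destination} (O-D) pair over the routes of a road network. Its standard solution is the {\em user equilibrium} (UE) of \citet{wardrop}, in which no driver has a faster route available. For symmetric link performance functions, the UE are the minimizers of the objective function of \citet{bmw}, provided that this {\em BMW objective} is convex. Dynamical models, such as that of \citet{smith}, ask whether drivers who keep adjusting their routes will settle at a UE.

In the model of \citet{jin}, the flow on a route decreases at a rate equal to its First-In-First-Out (FIFO) violation. For fixed demand this is the replicator equation of \citet{taylor}, with one population per O-D pair. An unused route stays unused, so the system can also rest at a {\em partial user equilibrium} (PUE), where a faster route is left empty. Jin's main theorem (Theorems 2.2--2.4 and Section 2.3 of his paper) has three parts: PUE are unstable, the BMW objective is a Lyapunov function, and the set of UE is locally asymptotically stable. The first two are direct computations. The work lies in the third, since a decreasing objective might stall above its minimum.

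We know of two earlier ways to exclude this. The first uses a theorem of LaSalle type \citep{lasalle,smith} to show that solutions approach the set of all equilibria, as in \citet{sandholm} and \citet{fischer}. It must then show that PUE do not accumulate at a UE. Jin takes this route and infers the separation from closedness and connectedness, which alone do not imply it. The step can be completed by noting that each equilibrium minimizes the objective on a face of the feasible set, so that equilibria have finitely many objective values \citep[see][]{krichene}. The second way introduces another Lyapunov function, the relative entropy from a chosen UE \citep{fischer,alvarez,mm}. For fixed demand it is short and even gives global convergence from positive initial flows. But it forces every individual UE to be stable, and we shall see that this is false for variable demand.

In this paper, we replace both arguments by one inequality. Let $V$ be the BMW objective minus its minimum, and let $n$ be the number of O-D pairs. If every route carries at least half of its flow in some UE, then
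\[
\dot V\le -V^2/n .
\]
The condition holds near any UE, and the inequality can be integrated directly. The proof is the same for fixed and variable demand. Its pattern is the familiar one for convex gradient methods \citep[Section 2.1.5]{nesterov}, with displacements measured relative to the current coordinates as in \citet{dikin}. The closest estimate we know is the non-uniform \L ojasiewicz inequality of \citet[Lemma 3]{mei}, which bounds the gap of a linear reward by a softmax gradient divided by the probability of the best action. We have not found the inequality above, or this proof of Jin's theorem, in the literature.

Section 2 states the model and proves the theorem. Section 3 gives two examples that mark the limits of the conclusion, and Section 4 compares the proofs.

\section{Stability in the dynamical system model of static traffic assignment}

There are $n$ O-D pairs. Pair $w$ has a finite, nonempty set of routes $\K_w$, and in a formula indexed by a route $k$, the letter $w$ denotes the pair that $k$ serves. Route flows $\f=(f_k)\ge 0$ determine demands, link flows and route travel times by
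\[
q_w=\sum_{k\in\K_w}f_k,\qquad x_a=\sum_{k\ni a}f_k,\qquad c_k=\sum_{a\in k}t_a(\x).
\]
We assume that $(t_a)=\nabla z_0$ for a convex $C^1$ function $z_0$ on the nonnegative orthant. This is the symmetric case with convex objective; for separable travel times, $z_0=\sum_a\int_0^{x_a}t_a$. Strict convexity is not needed. The feasible set $\F$, the BMW objective $z$ and a reference travel time $\lambda_w$ are defined as follows.

\begin{itemize}
\item {\em Fixed demand.} Each $q_w>0$ is prescribed, and $\F$ is the set of $\f\ge0$ with these demands. We put $z=z_0(\x)$, and $\lambda_w=\sum_{k\in\K_w}f_kc_k/q_w$ is the average travel time.
\item {\em Variable demand.} Here $\F=\{\f\ge0\}$, and each pair has a continuous, nonincreasing inverse demand function $u_w$ on $[0,\infty)$. We put $z=z_0(\x)-\sum_w\int_0^{q_w}u_w$ and $\lambda_w=u_w(q_w)$.
\end{itemize}
In both cases $z$ is convex in $\f$. We call $e_k=c_k-\lambda_w$ the {\em excess travel time} of route $k$.

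\subsection{The dynamical system and its equilibria}

For either kind of demand, Jin's system is
\begin{equation}\label{dyn}
\dot f_k=-q_wf_ke_k\qquad\text{for all }k,
\end{equation}
where the dot is the derivative in the decision variable $\tau$. His equation for a variable demand $q_w$ is the sum of \eqref{dyn} over $\K_w$.

Along a solution, $f_k(\tau)=f_k(0)\exp(-\int_0^\tau q_we_k)$, so zero flows stay zero and positive flows stay positive. For fixed demand, $\sum_{k\in\K_w}f_ke_k=0$, so demands are conserved. Thus solutions stay in $\F$. By Peano's theorem they exist and can be continued as long as they are bounded. Our statements apply to every solution, so uniqueness is not needed.

\begin{definition}
A state $\f\in\F$ is an {\em equilibrium} if $f_ke_k=0$ for all $k$. An equilibrium is a {\em UE} if $e_k\ge0$ for all $k$, and a {\em PUE} otherwise. A compact set $S\subset\F$, possibly a single state, is {\em stable} if, for each neighborhood of $S$ in $\F$, all solutions starting close enough to $S$ stay in that neighborhood. It is {\em locally asymptotically stable} if, in addition, $\dist(\f(\tau),S)\to0$ for all solutions starting close enough to $S$.
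\end{definition}

We record two standard facts. First,
\begin{equation}\label{grad}
\nabla z(\f)\cdot\mathbf d=\e(\f)\cdot\mathbf d\qquad\text{for every $\mathbf d$ parallel to $\F$}.
\end{equation}
Indeed, for variable demand $\nabla z=\e$. For fixed demand $\nabla z=(c_k)$, and $\mathbf d$ sums to zero over each $\K_w$.

Second, the set $\E$ of UE is the set of minimizers of $z$ \citep{bmw}. By convexity and \eqref{grad}, $\f$ is a minimizer exactly when $\e(\f)\cdot(\y-\f)\ge0$ for all $\y\in\F$. A UE satisfies this, since the left side is then $\e\cdot\y$. For the converse with variable demand, vary one $y_k$ over $[0,\infty)$ to get $e_k\ge0$ and $f_ke_k=0$. With fixed demand, move all of pair $w$ to route $k$ to get $e_k\ge0$; then $\sum_kf_ke_k=0$ forces each $f_ke_k$ to vanish.

For fixed demand, $\E$ is therefore nonempty and compact. For variable demand {\em we assume that $\E$ is nonempty and bounded}, hence compact. This holds in Jin's setting, where a UE exists and its link flows and demands are unique. These assumptions are in force throughout. We put
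\[
V(\f)=z(\f)-\min_\F z .
\]
Convexity and \eqref{grad} give
\begin{equation}\label{cvx}
V(\f)\le\sum_k(f_k-y_k)\,e_k(\f)\qquad\text{for all }\f\in\F,\ \y\in\E .
\end{equation}

\subsection{Instability of PUE and stability of the set of UE}

The first two proofs are essentially Jin's, written so as to cover both kinds of demand.

\begin{theorem}\label{pue}
For fixed or variable demand, every PUE is unstable.
\end{theorem}
\begin{proof}
Some $e_k$ is negative at the PUE, so $e_k\le-\delta<0$ on a ball around it. Arbitrarily close to the PUE there are initial states with $f_k(0)>0$. While such a solution stays in the ball, $q_w\ge f_k$ gives $\dot f_k\ge\delta f_k^2\ge\delta f_k(0)^2$. Hence it leaves the ball.
\end{proof}

\begin{theorem}\label{lya}
For fixed or variable demand, $V$ is a Lyapunov function. It vanishes on $\E$, is positive elsewhere, and satisfies
\begin{equation}\label{diss}
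\dot V=-\sum_kq_wf_ke_k^2\le0,
\end{equation}
with $\dot V=0$ exactly at equilibria.
\end{theorem}
\begin{proof}
The set $\E$ consists of the minimizers of $z$, and $\dot V=\e\cdot\dot\f$ by \eqref{grad}. Since $q_w\ge f_k$, the $k$th term of the sum vanishes exactly when $f_ke_k=0$.
\end{proof}

The following lemma is the main step. Inequalities between vectors are componentwise.

\begin{lemma}\label{key}
If $\f\in\F$ and $\y\le2\f$ for some $\y\in\E$, then $\dot V\le-V^2/n$ at $\f$.
\end{lemma}
\begin{proof}
The hypothesis says that $|f_k-y_k|\le f_k$ for all $k$. By \eqref{cvx} and the Cauchy--Schwarz inequality, summing over the routes with $f_k>0$,
\[
V\le\sum_kf_k|e_k|
\le\Big(\sum_k\frac{f_k}{q_w}\Big)^{1/2}\Big(\sum_kq_wf_ke_k^2\Big)^{1/2}.
\]
Each pair with positive demand contributes $1$ to the first sum on the right, so that sum is at most $n$. The second sum is $-\dot V$.
\end{proof}

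A compactness argument shows that the lemma applies whenever $V$ is small.

\begin{lemma}\label{near}
For states in $\F$, we have $V(\f)\to0$ if and only if $\dist(\f,\E)\to0$. Moreover, for some $\epsilon>0$ the set $\{V<\epsilon\}$ is bounded, and each $\f$ in it satisfies $\y\le2\f$ for some $\y\in\E$.
\end{lemma}
\begin{proof}
The ``if'' part holds because $V$ is continuous and $\E$ is compact. Given $r>0$, the function $V$ has a positive lower bound on the compact set of states at distance $r$ from $\E$. A segment from $\E$ to any farther state crosses this set, so by convexity the bound holds at that state too. This proves the ``only if'' part and the boundedness.

If the last claim failed for every $\epsilon$, a sequence of exceptions would converge to some $\y\in\E$. But every $\f\ge0$ close enough to $\y$ satisfies $\y\le2\f$.
\end{proof}

\begin{theorem}\label{stab}
For fixed demand, and for variable demand with $\E$ nonempty and bounded, $\E$ is locally asymptotically stable. With $\epsilon$ as in Lemma \ref{near}, every solution with $V_0=V(\f(0))<\epsilon$ exists for all $\tau>0$ and satisfies
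\begin{equation}\label{rate}
V(\f(\tau))\le\frac{V_0}{1+V_0\tau/n}\le\frac n\tau .
\end{equation}
If the UE is unique in link flows and demands, then the link flows and demands of the solution converge to that UE.
\end{theorem}
\begin{proof}
By \eqref{diss} the solution stays in the bounded set $\{V<\epsilon\}$, so it exists for all $\tau>0$. By the two lemmas, $\frac{d}{d\tau}(1/V)\ge1/n$ as long as $V>0$, and this gives \eqref{rate}. Thus $V$ never exceeds $V_0$ and tends to zero. By the first part of Lemma \ref{near}, $\E$ is stable and $\dist(\f(\tau),\E)\to0$. The last claim follows because link flows and demands are linear in $\f$.
\end{proof}

Theorems \ref{pue}--\ref{stab} together are Jin's theorem.

\subsection{Convergence of route flows with fixed demand}

Jin's proof concludes that the set of UE is asymptotically stable, while his statement for fixed demand speaks of convergence to a UE. To cover the strongest reading of that statement, we show that the route flows have a single limit. This step is the classical entropy argument \citep{alvarez,mm}, and we claim no novelty or simplification for it. Nothing above depends on it.

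\begin{theorem}\label{point}
For fixed demand, every UE is stable, and every solution with $V(\f(0))<\epsilon$ converges to a single UE.
\end{theorem}
\begin{proof}
For $\y\in\E$, put $H(\f)=\sum_kq_w^{-1}\int_{y_k}^{f_k}(1-y_k/\omega)\,d\omega$. Near $\y$ this function is smooth, zero at $\y$ and positive elsewhere. By \eqref{cvx}, $\dot H=-\sum_k(f_k-y_k)e_k\le0$. A solution starting close enough to $\y$ has $H$ below its minimum on a given small sphere around $\y$, so it never reaches that sphere. Hence $\y$ is stable. By Theorem \ref{stab}, a solution with $V(\f(0))<\epsilon$ has a limit point in $\E$, and a stable limit point is the limit.
\end{proof}

\section{Two examples with variable demand}

The examples are not part of the proof. They show that two natural strengthenings of Theorem \ref{stab} are false.

\subsection{The constant $n$ cannot be lowered}

Give each of $n$ pairs a single link of its own with travel time $2$, and let $u_w(q)=1-q$. Then $V=\sum_k(f_k+f_k^2/2)$ and $\dot f_k=-f_k^2(1+f_k)$. For positive initial flows, $f_k\to0$ and $\frac{d}{d\tau}(1/f_k)=1+f_k\to1$. Hence $\tau f_k\to1$ and $\tau V\to n$.

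\subsection{Route flows need not converge}\label{ex}

Let pair $A$ use link 1, and let pair $B$ choose between parallel links 2 and 3. Write $p=f_1$ and $q=f_2+f_3$, and set
\[
\varphi_2(p)=p^2(4-\sin\log p),\qquad \varphi_3(p)=p^2(4+\sin\log p),\qquad \varphi_j(0)=0 .
\]
These functions are $C^1$, and for $p>0$ they satisfy $0\le\varphi_j\le5p^2$, $0\le\varphi_j'\le11p$ and $\varphi_j''\ge4$. Therefore $R_j=\sqrt{(1+f_j)^2+\varphi_j(p)^2}$ is convex, being the Euclidean norm of two nonnegative convex functions. Take
\[
z_0=p+R_2+R_3,\qquad u_A(p)=1-p^3,\qquad u_B(q)=2-q .
\]
The travel times $t_1=1+\sum_j\varphi_j\varphi_j'/R_j$ and $t_j=(1+f_j)/R_j$ ($j=2,3$) are positive. We have
\[
V=\tfrac14p^4+\tfrac12(q-1)^2+(R_2+R_3-2-q),
\]
so $\E$ is the segment $\{p=0,\ q=1\}$, and all our assumptions hold.

Consider any solution with positive initial flows and $V(\f(0))<\epsilon$. By Theorem \ref{stab}, $p\to0$ and $q\to1$. Put $s=-\log p$ and $\theta=\log(f_2/f_3)$. Then $\dot s=pe_1$ lies between $p^4$ and $111p^4$, so $s$ increases to infinity. Also
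\[
\dot\theta=q(t_3-t_2),\qquad t_j=1-\frac{\varphi_j^2}{2(1+f_j)^2}+O(p^8)\quad(j=2,3).
\]
Suppose that $\f\to(0,y_2,y_3)$. Then
\[
\frac{d\theta}{ds}=m(s)\big(\beta(s)+o(1)\big),\qquad
\beta(s)=\Big(\frac{4+\sin s}{1+y_2}\Big)^2-\Big(\frac{4-\sin s}{1+y_3}\Big)^2,
\]
where $m=qp^4/(2\dot s)\ge q/222$.

If $y_3=0$, then $\theta\to+\infty$, although $\beta\le25/4-9<0$. If $y_2=0$, then $\theta\to-\infty$, although $\beta\ge9-25/4>0$. In the remaining case $\theta$ has a finite limit. But if $y_2\le y_3$, then $\beta\ge2$ whenever $\sin s\ge1/2$, and if $y_2\ge y_3$, then $\beta\le-2$ whenever $\sin s\le-1/2$. So $\theta$ changes by at least a fixed positive amount on arbitrarily late intervals. Each case is contradictory, and the solution does not converge.

Its limit points are therefore UE that are not individually stable. No continuous function with a strict local minimum at such a point can be nonincreasing along all nearby solutions. Thus the entropy proof has no counterpart for variable demand under our assumptions, and stability must be stated for the set $\E$.

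\section{Discussions}

Beyond the computation of $\dot V$ and elementary compactness, the proof of Theorem \ref{stab} consists of the one display in Lemma \ref{key}. That display replaces both steps of the LaSalle approach: it shows that no PUE lies in $\{V<\epsilon\}$ and that $V$ tends to zero there. Compared with the entropy approach, it needs no second function and covers variable demand as well. The reason is that it is applied to one state at a time, whereas the weights $1/q_w$ in $H$ must be constant along solutions. For fixed demand, entropy also gives a bound of order $1/\tau$, with a constant depending on the initial state \citep[see][Proposition 4.1]{alvarez}.

Like Jin's theorem, our result is local, and the threshold $\epsilon$ depends on the network and its travel times. The example of Section \ref{ex} has nonseparable travel times and nonunique UE link flows. When link flows and demands are unique at UE, Theorem \ref{stab} shows that they converge. We do not decide whether the individual route flows must then converge under variable demand.

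\end{document}
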